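# Trading Spare Capacity for Speed in Clos Network Updates with Unsplittable Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller that reroutes traffic in stages pays for speed with vacant capacity or with transient congestion. For splittable flows, a vacant fraction $\theta$ permits an update in about $1/\theta$ transitions. We determine when this rate survives for unsplittable link-rate flows in leaf–spine networks. Let the initial and final routings be uncongested, each using $D$ of $D+s$ spines. One idle spine does not always permit a congestion-free update, but two do. For $2^{14}\log^4D\le s\le D$, the worst-case number of transitions, over any number of leaves, lies between $\Omega(\lambda D/s)$ and $O(\lambda^2D/s)$, where $\lambda=\log D/\log s$. The splittable rate $O(D/s)$ holds exactly when $s=D^{\Omega(1)}$. The $O(\lambda^2D/s)$ plan is computed in polynomial time and also works in fat-trees. The lower bound uses very many leaves. For flows of arbitrary sizes up to $\delta$ on $P$ unit-capacity spines, we join any two uncongested routings in $T\le P^{1/3}$ transitions with congestion $1+\delta+O(1/T)$, with no vacant capacity.

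**Index Terms**—Network update, Clos networks, unsplittable flows, edge recoloring.

## 1 Introduction

Switches apply rule changes at different moments, so a flow that is being rerouted must be budgeted on both its old and its new path. Controllers limit the resulting overload by moving traffic in stages. SWAN [2] quantified the cost: if flows can be split and a fraction $\theta$ of every link is vacant, then $\lceil1/\theta\rceil-1$ transitions suffice, whatever the size of the network.

Zheng et al. [1] observed that vacant capacity is expensive and that many flows cannot be split. They posed the minimum congestion update problem (MCUP), in which the number of stages is given, and the bounded congestion update problem (BCUP), in which the congestion is given. They proved both NP-hard, gave approximation algorithms for MCUP, and gave a heuristic for BCUP. This leaves the operator's basic question open. *With unsplittable flows, how much spare capacity does a data center need, and how fast can it then be updated?*

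We answer it for Clos networks in three steps.

First, we show that unsplittable link-rate flows can be updated almost as fast as splittable ones. With $D$ busy spines and $s$ idle ones, where $2^{14}\log^4D\le s\le D$, we construct a congestion-free plan with $O(\lambda^2D/s)$ transitions, where $\lambda=\log D/\log s$ (Theorem 5). The bound is independent of the number of leaves and also holds in fat-trees. No rounding error can be tolerated here, since one extra flow doubles the load of a link.

Second, we show that some slowdown is unavoidable. Leaf–spine networks with sufficiently many leaves can require $\Omega(\lambda D/s)$ transitions in the same range (Theorem 3). SWAN's rate extends to unsplittable link-rate flows, uniformly in the number of leaves, if and only if $s=D^{\Omega(1)}$ (Corollary 1).

Third, we treat flows of arbitrary sizes up to $\delta$ in a leaf–spine network with $P$ spines and no vacant capacity. For $T\le P^{1/3}$ we join any two uncongested routings in $T$ transitions with congestion $1+\delta+O(1/T)$ (Theorem 4). When $1/\delta$ is an integer, congestion $1+\max\{\delta,1/T\}$ can be necessary.

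**TABLE 1.** Worst-case transitions of a congestion-free update of link-rate flows in a leaf–spine network with $N$ leaves. Superlinear lower bounds need large $N$.

| Idle spines ($s\le D$) | Lower bound | Upper bound |
|---|---|---|
| $s=1$, $D\ge3$ | no plan may exist | — |
| $s\ge2$ | $\Omega\big(\frac Ds\cdot\frac{\log D}{\log(s\log D)}\big)$ | $O(D^3\log N)$ |
| $s\ge2^{14}\log^4D$ | $\Omega(\lambda D/s)$ | $O(\lambda^2D/s)$ |
| $s\ge D^\varepsilon$, $\varepsilon$ fixed, $D$ large | $D/s$ | $O(D/s)$ |

The results are asymptotic. Constants are not optimized, and no experiments are reported.

After the related work in §2, §3 gives the model and the lower bounds. The algorithm for MCUP is in §4, and those for BCUP are in §5 and §6. Open problems appear in §7.

## 2 Related Work

SWAN [2], zUpdate [3] and Dionysus [4] compute staged updates. Brandt et al. [5] decide in polynomial time whether splittable flows can be migrated without congestion, and show NP-hardness for unsplittable flows. Foerster [6] gives an exponential-time algorithm for the latter. Henzinger et al. [7] trade capacity for speed in a model that updates individual switches. See [8] for a survey. The guarantee of [1] for MCUP in fat-trees is a factor of 4. A direct transition between uncongested routings always has congestion at most 2.

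Finding a single unsplittable routing in a Clos network is a weighted edge-coloring problem. We use the classical algorithm of Melen and Turner [9]. Recent work on this static problem includes [10], [11].

For link-rate flows in a leaf–spine network, an update is a *weak recoloring with extra colors*, in the sense of Bonamy et al. [12], of the line graph of a bipartite multigraph. Their general schedule of size-independent length uses $D-1$ extra colors. Ours uses $O(\log^4D)$ for this graph class. Asratian and Mirumian [13] connect any two optimal edge colorings of a bipartite multigraph by changing three colors at a time, so three idle spines give a finite plan. For simple graphs, finiteness with two follows from Kempe equivalence [14] and an observation in [12]. We know of no earlier size-independent bound with $o(D)$ extra colors, and of no earlier lower bound of the form in Theorem 3.

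Our tools have several sources. Recursive splitting by edge colorings goes back to Beneš [15] and Gabow [16]. Inserting uncolored edges in batches, grouped by their missing colors, appears in [17], [18], and [19] coordinates such insertions through an auxiliary graph of degree two. Our parity invariant is the Alon–Tarsi sign [22]. The superlinear lower bound combines a random-order entropy argument, as in [23], with a first-moment calculation on random regular graphs, as in [24]. Its form resembles the external-memory permuting bound [25].

## 3 An Edge-Coloring Framework

### 3.1 A Motivating Example

Three leaves $i\in\mathbb Z_3$ each send one link-rate flow to each of three other leaves $j\in\mathbb Z_3$. Flow $(i,j)$ starts on spine $i+j$ and must end on spine $i-j$. A fourth spine is idle.

If flows can be split, we move a quarter of each flow to the idle spine. Every link is then a quarter vacant, and SWAN's interpolation applies. In general this gives $\lceil D/s\rceil+2$ transitions with $D$ busy and $s$ idle spines.

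If flows cannot be split, the example has no congestion-free plan of any length (Theorem 2).

### 3.2 Network Model and Problem Definitions

A *fabric* has $N$ leaf switches and $P$ link-disjoint *planes*. Each leaf has one uplink to and one downlink from each plane. All links have capacity 1. We require that a plane can route, on link-disjoint paths, any set of flows in which each leaf sends at most one flow and receives at most one.

In a *leaf–spine network*, a plane is a single spine switch. In a three-tier *fat-tree*, it consists of one aggregation switch per pod and the core switches attached to them. The requirement then follows from Lemma 1 below, applied to the flows between pods.

A flow $f$ has demand $d^f\le1$ and may use any single path through one plane. It is a *link-rate* flow if $d^f=1$. A plan with $T$ *transitions* is a sequence of routings $\alpha=x^0,\dots,x^T=\beta$, where $x^t_{f,p}\in\{0,1\}$ indicates that $f$ uses path $p$. As in [1], the load of link $e$ in a transition is

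$$\sum_f d^f\sum_{p\ni e}\max\{x^t_{f,p},x^{t+1}_{f,p}\}.$$

The *congestion* of the plan is the largest such load. The plan is *congestion-free* if this is at most 1. We always assume that $\alpha$ and $\beta$ are uncongested, meaning that each loads every link by at most 1.

**Problem 1 (MCUP).** Given $T$, minimize the congestion.

**Problem 2 (BCUP with threshold 1).** Find a congestion-free plan with the fewest transitions.

A *$(D,s)$-instance* has link-rate flows and $P=D+s$ planes, and each of $\alpha,\beta$ uses at most $D$ planes. Let $\tau(D,s)$ be the supremum of the optimum of Problem 2 over all leaf–spine $(D,s)$-instances, with any number of leaves. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

### 3.3 Problem Formulation

The *flow graph* is the bipartite multigraph with a sending and a receiving vertex for each leaf, and an edge for each flow. A routing colors each edge by its plane. We write $\Delta$ for maximum degree. The capacities of the uplinks and downlinks give the following.

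**Property 1.** In a congestion-free transition of link-rate flows, the edges that have a given color before or after the transition form a matching. In a leaf–spine network this is also sufficient. In particular, with $D+s$ planes, at most $s$ edges change color at a vertex of degree $D$.

We use three known results, all constructive in polynomial time.

**Lemma 1 (König).** The edges of a bipartite multigraph of maximum degree at most $d$ can be partitioned into $d$ matchings.

**Lemma 2 ([9]).** Flows with demands at most $\delta$, and with total demand at most $\Lambda$ at each vertex, can be routed on $q$ spines with link loads at most $\Lambda/q+\delta$.

*Proof:* Sort the flows at each vertex by decreasing demand and cut the list into runs of $q$. Give each run its own copy of the vertex, and apply Lemma 1. A link carries at most one flow per run. Every flow outside the first run is no larger than the average of the preceding run. □

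**Lemma 3 ([20], [21]).** Let items have weights in $[0,1]$, and let each item lie in at most $t$ sets of a family. For every $p$, the items can be partitioned into $p$ parts so that each set of weight $W$ has weight at most $W/p+2t$ in each part.

*Proof:* Start with the fractional assignment $y_{e,l}=1/p$, and maintain $\sum_l y_{e,l}=1$. Keep the weight of a set in a part fixed as long as it involves more than $2t$ fractional variables. If $F>0$ variables are fractional, they occur in at most $F/2$ equations of the first kind and fewer than $F/2$ of the second. We can therefore move them until another becomes integral. A weight that is no longer kept fixed changes by at most $2t$. □

A *layout* of a graph is an unordered list of disjoint matchings, possibly empty, that cover its edges. A *rewrite of width $W$* replaces at most $W$ matchings by at most $W$ matchings with the same union. The reverse of a rewrite is a rewrite. Empty matchings may be added or discarded at no cost.

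**Lemma 4.** Consider a $(D,s)$-instance in any fabric. Suppose the layouts of $\alpha$ and $\beta$ are joined by $r$ rewrites of width $s/2$, through layouts with at most $D+s/2$ matchings. Then there is a congestion-free plan with at most $r+2\lceil D/s\rceil$ transitions.

*Proof:* Keep each matching on its own plane. At least $s/2$ planes are free, so a rewrite takes one transition: route its new matchings on free planes.

We reach the $D$ matchings of $\beta$, possibly on the wrong planes and paths, with $s$ planes free. Take the target planes in batches of at most $s$. If $y$ planes of a batch are occupied, at least $y$ planes outside it are free. One transition clears the batch. A second moves the correct matchings in, along their paths in $\beta$. □

### 3.4 Lower Bound Analysis

**Theorem 1.** (a) If $1/\delta$ is an integer and $P\ge2$, there is a leaf–spine instance with demands $\delta$ in which every plan with $T$ transitions has congestion at least $1+\max\{\delta,1/T\}$. (b) For $D\ge2$, we have $\tau(D,s)\ge D/s$.

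*Proof:* (a) Fill all $P$ spines with flows between one pair of leaves, and let $\beta$ shift every flow cyclically to the next spine. The first move adds $\delta$ to a full link. Also, some transition moves demand at least $P/T$, so the $P$ uplinks then carry at least $P+P/T$ in total.

(b) Shift $D$ parallel link-rate flows cyclically among $D$ spines. By Property 1, at most $s$ move per transition. □

**Theorem 2.** For $D\ge3$, every fabric with $D+1$ planes and at least six leaves has a $(D,1)$-instance with no congestion-free plan.

*Proof:* Take the example of §3.1. Add $D-3$ perfect matchings between its senders and receivers, each with its own color, the same in $\alpha$ and $\beta$.

At each of the six vertices, list the colors of its edges in a fixed order, followed by the missing color. This is a permutation of the $D+1$ colors. Moving an edge applies a transposition at both endpoints, so the product of the six signs is invariant.

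At a receiver, $\alpha$ and $\beta$ differ by a translation of $\mathbb Z_3$, which is even. At each of the three senders they differ by a reflection, which is odd. Hence their products differ. □

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $2\le s\le D$,

$$\tau(D,s)\ \ge\ c\,\frac Ds\cdot\frac{\log D}{\log(s\log D)}.$$

Appendix A gives the proof. The bound applies to all plans, including those that move flows onto occupied spines.

## 4 A Three-Pass Algorithm for MCUP

Consider a leaf–spine network with demands at most $\delta\le1$. Fix an integer $k\ge2$ with $k^2(k+1)\le P$, and put $q=\lfloor P/(k(k+1))\rfloor\ge k$. Form *banks* $A_0,\dots,A_k$, each consisting of $k$ *cells* of $q$ spines. The remaining spines, fewer than $k(k+1)$, join $A_0$ but belong to no cell.

To *evacuate* $A_0$, partition its flows into $k$ parts by Lemma 3, with one set per vertex. Then route part $i$ on $A_i$ by Lemma 2, on top of the flows already there.

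**Algorithm 1** Three-Pass Update

*Input:* Routings $\alpha,\beta$ and the integer $k$. *Output:* An update plan.

1. Evacuate $A_0$ in $\alpha$, reaching $\alpha'$. Compute $\beta'$ from $\beta$ in the same way. Let $F_i$ and $F_i'$ be the flows on $A_i$ in $\alpha'$ and $\beta'$.
2. Partition all flows into $C_1,\dots,C_k$ by Lemma 3. The sets are the flows of one $F_i$, or of one $F'_i$, at one vertex.
3. For $i=1,\dots,k$, move $F_i$ to the free cells, one piece $F_i\cap C_l$ per cell.
4. For $l=1,\dots,k$, move $C_l$ to the free cells, one piece $F_i'\cap C_l$ per cell.
5. For $i=1,\dots,k$, move the pieces lying in $A_i$ to free cells outside $A_i$, and then move $F_i'$ to its paths in $\beta'$.
6. Go from $\beta'$ to $\beta$.

Each piece is routed within its cell by Lemma 2.

**Theorem 4.** In a leaf–spine network with demands at most $\delta\le1$ and $P\ge k^2(k+1)$ spines, where $k\ge2$, Algorithm 1 joins any two uncongested routings in at most $4k+2$ transitions with congestion at most $1+\delta+13/k$.

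*Proof:* In an evacuation, Lemma 3 applies with $t=2$. Each part has demand at most $|A_0|/k+4\le q+k+5\le5q$ at every vertex. It adds at most $5/k+\delta$ to a link of its bank. This bounds the congestion in lines 1 and 6. It also shows that each $F_i$ and $F_i'$ has demand at most $(k+5)q$ at every vertex.

In line 2 we have $t=4$, so each piece has demand at most $(k+5)q/k+8$ at every vertex. The link loads in its cell are at most

$$1+\frac5k+\frac8q+\delta\le1+\delta+\frac{13}k.$$

After line 1, the $k$ cells of $A_0$ are free. Each transition in lines 3–5 releases as many cells as it occupies, so $k$ cells remain free. In line 5, if $y$ cells of $A_i$ are occupied, then $y$ cells outside it are free. Thus all these moves go into empty cells and cause no further load. The number of transitions is $1+k+k+2k+1$. □

For $10\le T\le P^{1/3}$, taking $k=\lfloor(T-2)/4\rfloor$ gives congestion $1+\delta+O(1/T)$. For $T<10$ a direct transition does so. By Theorem 1(a), neither the coefficient of $\delta$ nor the order of $1/T$ can be improved in general.

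## 5 A Recursive Algorithm for BCUP

### 5.1 Algorithm Design

Algorithm 1 pays a rounding error for every piece. With link-rate flows and no congestion, each error occupies whole planes. When $s$ is small there are far more pieces than idle planes, so the errors must be absorbed as the update proceeds.

We arrange the matchings in a tree. The surplus edges of a node wait in a buffer until its parent is processed. The two ends of such an edge may find room in different subtrees, which are processed at different times. The next lemma coordinates these subtrees in advance.

Call the height-0 nodes of a complete $k$-ary tree *blocks*.

**Lemma 5.** Let $R$ be a bipartite multigraph, and fix a complete $k$-ary tree of height $J$. Suppose each end of each edge has a block as its *home*, and at most $b$ ends at any vertex share a home. The two ends of an edge may have different homes. Then the edges can be given words $(c_0,\dots,c_J)\in[b]\times[k]^J$ with the following property for every $j$:

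> Two edges at a vertex $v$, whose ends at $v$ have homes under the same node of height $j$, have different prefixes $(c_0,\dots,c_j)$.

*Proof:* Split each vertex into one copy per home. The result has maximum degree at most $b$, and Lemma 1 gives $c_0$.

Suppose $c_0,\dots,c_{j-1}$ are chosen. Split each vertex of $R$ according to the height-$j$ node above the home and the prefix $(c_0,\dots,c_{j-1})$. By induction, a copy receives at most one edge from each child of its node. The split graph is bipartite with maximum degree at most $k$, and Lemma 1 gives $c_j$. □

Now let $2\le p\le k\le g$ be powers of two, let $b=g/p$, and let $z$ be a positive integer. Place $g$ matchings of a layout in each block. For a node $I$ of height $j$, let $H_I$ be the union of the $gk^j$ matchings under $I$. Suppose $H_{\rm root}$ is partitioned into $p$ parts, and each part $R$ satisfies

$$\Delta(R\cap H_I)\le bk^j+z\quad\text{for every node $I$ of height $j$.}\tag{1}$$

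We prepare each part $R$ offline in three steps.

*Surplus edges.* Put $R^+_{\rm root}=R$ and proceed downward. At a node $I$ of height $j$ we have $R_I^+\subseteq R\cap H_I$. By (1), it can be partitioned into $bk^j+z$ matchings. Let $U_I$ be the union of $z$ of them, and let $R_I$ be the rest. For each child $I'$, put $R^+_{I'}=R_I\cap H_{I'}$. Then $\Delta(R_I)\le bk^j$, and for $j\ge1$,

$$R_I=\bigsqcup_{I'\text{ child of }I}(R_{I'}\sqcup U_{I'}).\tag{2}$$

*Homes.* Proceed upward. At $I$, give a home under $I$ to each end of an edge of $R_I$ that lacks one, with at most $b$ ends per vertex and block. This is possible because each vertex has $bk^j\ge\Delta(R_I)$ places under $I$, and so far only edges of $R_I$ use them.

*Words.* Apply Lemma 5 to $R_{\rm root}$. For $I$ of height $j$ and $w\in[b]\times[k]^j$, let $M(I,w)$ be the set of edges of $R_I$ with prefix $w$. All their ends have homes under $I$, so $M(I,w)$ is a matching.

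For each part, height and position among $k$ siblings, reserve a *buffer* of $z$ initially empty matchings. The $z$ matchings of $U_I$ use the buffer given by the height and position of $I$.

**Algorithm 2** Separate

*Input:* A tree of matchings and a partition satisfying (1). *Output:* A layout of each part.

Visit the nodes in post-order, and include all buffers in every rewrite.

1. At a block $I$, replace its $g$ matchings by the $pb=g$ matchings $M(I,w)$ of all parts. Put the other edges of $H_I$ in their buffers.
2. At a node $I$ of height $j\ge1$, perform one *exchange* for each part and each $w\in[b]\times[k]^{j-1}$. It replaces the $k$ matchings $M(I',w)$ of the children by the $k$ matchings $M(I,wc)$, $c\in[k]$, drawing the additional edges from the children's buffers. Perform $g/k$ exchanges per rewrite.

**Lemma 6.** Algorithm 2 uses $(J+1)k^J$ rewrites of width $g+k^2(J+1)z$. It never holds more than $gk^J+k^2(J+1)z$ matchings. It ends with a layout of each part in $bk^J+z$ matchings.

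*Proof:* Consider an edge of a block $I$ and the part containing it. Either the edge lies in $R_I$, or it lies in $U_{I^*}$ for exactly one node $I^*$ equal to or above $I$. So line 1 preserves the edge set. Line 2 does so by (2), and it empties the children's buffers.

For a non-root node $I$, edges of $U_I$ are buffered only while the subtree of its parent is being processed. Nodes that share a buffer have different parents of equal height, so they never use it at the same time.

The buffers comprise $pk(J+1)z\le k^2(J+1)z$ matchings. There are always $gk^J$ others, and a rewrite involves $g$ of them. A node of height $j$ takes $k^j$ rewrites, so each height takes $k^J$. At the end, each part consists of its matchings $M({\rm root},w)$ and its buffered set $U_{\rm root}$. □

For the full algorithm, assume $D\ge2$ and $2^{14}\log^4D\le s\le D$. Let $g$ be the largest power of two not exceeding $s/4$, and let $k$ be the largest not exceeding $g^{1/8}$. Put

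$$h=\lceil\log_kD\rceil,\qquad z=8(h+1),\qquad X=k^2(h+1)z.$$

Since $g\ge2^{11}\log^4D$, we have $k\ge2$, $h=O(\log D/\log s)$, and

$$(h+1)X=8k^2(h+1)^3\le216\,g^{1/4}\log^3D\le g.\tag{3}$$

**Algorithm 3** Transform$(n,L,L')$

*Input:* Layouts $L,L'$ of one graph, each with $d\le g2^n+2X/k$ matchings. *Output:* Rewrites from $L$ to $L'$.

1. If $n=0$, rewrite $L$ as $L'$ and stop. Otherwise put $p=\min\{k,2^n\}$.
2. In each layout, form $\lfloor d/g\rfloor$ blocks and one leftover group of $r<g$ matchings. Arrange the blocks into complete $k$-ary trees according to the base-$k$ expansion of $\lfloor d/g\rfloor$.
3. Partition the edges into $p$ parts by Lemma 3. There is one set for each vertex and each tree node or leftover group of either layout. It consists of the edges of that node or group at that vertex.
4. Run Algorithm 2 on each tree of $L$. Rewrite the leftover group as $\lfloor r/p\rfloor+z$ matchings per part. Let $L_1,\dots,L_p$ be the resulting layouts of the parts. Compute $L_1',\dots,L_p'$ from $L'$ in the same way, offline.
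5. For $l=1,\dots,p$, run Transform$(n-\log p,L_l,L_l')$.
6. Run the rewrites computed for $L'$ in line 4 backward.

### 5.2 Number of Transitions

**Theorem 5.** Let $D\ge2$ and $2^{14}\log^4D\le s\le D$. Every $(D,s)$-instance, in any fabric with any number of leaves, has a congestion-free plan with

$$O\!\left(\frac Ds\Big(\frac{\log D}{\log s}\Big)^2\right)$$

transitions. The plan can be computed in polynomial time.

*Proof:* Let $n_0$ be the least integer with $g2^{n_0}\ge D$, so that $2^{n_0}<2D/g\le D$. Run Algorithm 3 with $n=n_0$ on the layouts of $\alpha$ and $\beta$. There are at most $h$ levels of calls with $n>0$.

*The calls are valid.* By (3), $2X/k\le X<g$. Hence $\lfloor d/g\rfloor\le2^n\le k^h$, and line 2 forms at most $(k-1)(h+1)$ trees per layout, each of height at most $h$.

In line 3, an edge lies in at most $4(h+1)$ sets, so the error in Lemma 3 is at most $z$. This gives (1) for every tree. With Lemma 1, it also justifies the rewrite of the leftover group.

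All the layouts $L_l$ and $L_l'$ have the same number $d'$ of matchings. There are at most $k(h+1)$ trees and leftover groups per layout, so

$$d'\le\frac dp+k(h+1)z=\frac dp+\frac Xk\le\frac{g2^n}p+\frac{2X}k.$$

Thus line 5 meets the input condition.

*The rewrites fit.* Every rewrite has width at most $g+X\le2g\le s/2$. During line 5, a call holds $pd'\le d+X$ matchings, apart from those added by deeper calls. During lines 4 and 6 it holds at most $d+2X$, counting the buffers of the current tree. The whole layout therefore never exceeds $D+(h+1)X\le D+g$ matchings. Lemma 4 applies.

*Counting.* By Lemma 6, a call with $n>0$ spends at most $2((h+1)2^n+1)\le2(h+2)2^n$ rewrites outside line 5. The values $2^n$ at each recursion level sum to $2^{n_0}$. The total is at most

$$\big(2h(h+2)+1\big)2^{n_0}=O(h^2D/s).$$

The computation consists of polynomially many applications of Lemmas 1 and 3. □

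**Corollary 1.** Let $2\le s=s(D)\le D$. Then $\tau(D,s)=O(D/s)$ as $D\to\infty$ if and only if $s\ge D^\varepsilon$ for some $\varepsilon>0$ and all large $D$.

*Proof:* Theorem 5 gives sufficiency. Conversely, Theorem 3 forces $\log D\le K\log(s\log D)$ for a constant $K$, and so $s\ge D^{1/K}/\log D$. □

For smaller flows of equal size, the spare capacity need not consist of whole spines.

**Corollary 2.** In a leaf–spine network, let all demands be $1/a$. Suppose $\alpha$ and $\beta$ each put at most $a-u$ flows on every link, where $a,u$ are integers and $1\le u\le a/2$. Put $D=P(a-u)$ and $s=Pu$. If these satisfy the hypothesis of Theorem 5, its conclusion holds.

*Proof:* Regard each spine as $a$ virtual planes. By Lemma 1, each of $\alpha,\beta$ needs only $a-u$ of them. In any transition of the virtual plan, each virtual plane contributes at most one flow to a real link. □

For example, if $P$ is large and $a$ is polynomially bounded in $P$, room for one extra flow per link gives a congestion-free plan with $O(a)$ transitions.

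## 6 An Algorithm for Two Idle Spines

Theorem 2 is sharp for leaf–spine networks. Batching edges by their missing colors, as in [17], gives a short plan.

**Theorem 6.** Every leaf–spine $(D,2)$-instance with $N\ge2$ leaves has a congestion-free plan with $O(D^3\log N)$ transitions. The same holds with more idle spines.

*Proof:* We give the color classes of $\beta$ their own spines, one at a time. Suppose $d\ge2$ classes remain, their edges occupy $d$ spines, and two spines are free. Move one class to a free spine. The remaining graph has maximum degree at most $d-1$. Call one of its $d$ spines the buffer, and call the others main spines.

Each buffer edge misses some main color $a$ at its sender and some main color $b$ at its receiver. Choose one such pair for each edge, and let $U$ be the edges with the most frequent pair. If $a=b$, move $U$ to spine $a$.

Otherwise, let $M_a,M_b$ be the matchings on spines $a,b$. The graph $M_a\cup M_b\cup U$ has maximum degree at most two, so it splits into matchings $M,M'$. Make three transitions:

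1. Move $M_a\setminus M$ to the remaining free spine.
2. Move $M\setminus M_a$ to spine $a$.
3. Move $M'\setminus M_b$ to spine $b$.

Each satisfies Property 1, and the free spine is empty again afterward.

The buffer starts with at most $N$ edges and loses at least a $1/D^2$ fraction each time. After $O(D^2\log N)$ repetitions it is empty, and two spines are free again. When all classes are separated, relocate them as in the proof of Lemma 4. □

## 7 Conclusion

In leaf–spine networks of unrestricted size, unsplittable link-rate flows can be updated at the splittable rate exactly when the number of idle spines is polynomial in the number of busy ones. For arbitrary sizes and $T\le P^{1/3}$, an overload of one largest flow plus $O(1/T)$ suffices.

Three questions remain open here. The slowdown is determined only between $\lambda$ and $\lambda^2$. Theorem 3 does not cover networks whose number of leaves is polynomial in $D$, such as the standard fat-tree. Finally, we do not know how many idle spines guarantee a congestion-free update of flows of unequal sizes.

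## References

[1] J. Zheng, H. Xu, G. Chen, H. Dai, and J. Wu. Congestion-minimizing network update in data centers. *IEEE Trans. Services Computing*. DOI 10.1109/TSC.2016.2631519.

[2] C.-Y. Hong et al. Achieving high utilization with software-driven WAN. In *SIGCOMM*, 2013.

[3] H. H. Liu et al. zUpdate: Updating data center networks with zero loss. In *SIGCOMM*, 2013.

[4] X. Jin et al. Dynamic scheduling of network updates. In *SIGCOMM*, 2014.

[5] S. Brandt, K.-T. Foerster, and R. Wattenhofer. On consistent migration of flows in SDNs. In *INFOCOM*, 2016.

[6] K.-T. Foerster. On the consistent migration of unsplittable flows: Upper and lower complexity bounds. In *NCA*, 2017.

[7] M. Henzinger, A. Paz, A. Pourdamghani, and S. Schmid. The augmentation-speed tradeoff for consistent network updates. arXiv:2211.03716.

[8] K.-T. Foerster, S. Schmid, and S. Vissicchio. Survey of consistent software-defined network updates. arXiv:1609.02305.

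[9] R. Melen and J. S. Turner. Nonblocking multirate networks. *SIAM J. Comput.*, 18, 1989.

[10] M. Ferreira, N. Atre, J. Sherry, M. Dinitz, and J. L. Sobrinho. Minimum congestion routing of unsplittable flows in data-center networks. arXiv:2505.03908.

[11] R. Gajjala and A. Khan. Asymptotically optimal weighted edge colorings via local bin packing. arXiv:2611.03190.

[12] M. Bonamy, P. Ouvrard, M. Rabie, J. Suomela, and J. Uitto. Distributed recoloring. arXiv:1802.06742.

[13] A. S. Asratian and A. N. Mirumian. Transformations of edge colorings of a bipartite multigraph and their applications. *Soviet Math. Dokl.*, 43, 1991. See also A. S. Asratian and C. J. Casselgren, arXiv:2512.01614, Theorem 4.4.

[14] M. Bonamy, O. Defrain, T. Klimošová, A. Lagoutte, and J. Narboni. On Vizing's edge colouring question. *J. Combin. Theory B*, 159, 2023.

[15] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

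[16] H. N. Gabow. Using Euler partitions to edge color bipartite multigraphs. *Int. J. Comput. Inf. Sci.*, 5, 1976.

[17] H. N. Gabow, T. Nishizeki, O. Kariv, D. Leven, and O. Terada. Algorithms for edge-coloring graphs. Technical report, Tohoku University, 1985.

[18] S. Assadi, S. Behnezhad, S. Bhattacharya, M. Costa, S. Solomon, and T. Zhang. Vizing's theorem in near-linear time. arXiv:2410.05240.

[19] Parallel $(\Delta+1)$-edge coloring with near-linear work and polylogarithmic span. arXiv:2612.49689.

[20] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

[21] B. Doerr and A. Srivastav. Multicolour discrepancies. *Combin. Probab. Comput.*, 12, 2003.

[22] N. Alon and M. Tarsi. Colorings and orientations of graphs. *Combinatorica*, 12, 1992.

[23] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory A*, 77, 1997.

[24] Á. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 53, 2018.

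[25] A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM*, 31, 1988.

## Appendix A: Proof of Theorem 3

Put $w=\lceil\log D\rceil$ and $m=sw\ge2$. We observe a plan only once every $w$ transitions.

A *history* of length $J$ is a sequence of injections $y_0,\dots,y_J:[D]\to[D+s]$ in which $y_0$ is the identity and consecutive maps differ in at most $m$ places. It records the colors at a vertex of degree $D$, whose *ports* are numbered by their initial colors. The *itinerary* of port $a$ is $y(a)=(y_0(a),\dots,y_J(a))$.

Most color changes at a vertex are visible to two ports: one gives up a color, and another takes it. The next lemma turns this into an inequality for the Shannon entropy $\mathsf H$.

**Lemma 7.** Every random history $Y$ of length $J$ satisfies

$$\mathsf H(Y)\le\frac12\sum_{a=1}^D\mathsf H(Y(a))+12Jm\log m.$$

*Proof:* Fix $j\ge1$. Put $Z=(Y_0,\dots,Y_{j-1})$ and $Z_a=(Y_0(a),\dots,Y_{j-1}(a))$. By the chain rule, it suffices to prove

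$$\mathsf H(Y_j\mid Z)\le\frac12\sum_a\mathsf H(Y_j(a)\mid Z_a)+12m\log m.\tag{4}$$

Let $S=\{a:Y_j(a)\ne Y_{j-1}(a)\}$, and define

$$p_a=\Pr[a\in S\mid Z_a],\qquad q_a(c)=\Pr[Y_j(a)=c\mid Z_a,\ a\in S],\qquad\kappa=\sum_ap_a.$$

When $p_a=0$, let $q_a$ be any fixed distribution. These are all functions of $Z$, and $\mathbb E\kappa=\mathbb E|S|\le m$.

List $S$ in uniformly random order as $a_1,\dots,a_n$, and put $c_i=Y_j(a_i)$. Given $Z$, the list of pairs $(a_i,c_i)$ determines $Y_j$. Give each possible list of at most $m$ pairs the weight

$$\nu=\frac1{m+1}\prod_{i=1}^nA_i(a_i)B_i(c_i),$$

where

$$A_i(a)=\frac13\left(\frac1D+\frac{p_a}{1+\kappa}+\frac{\mathbf 1[Y_{j-1}(a)\in\{c_1,\dots,c_{i-1}\}]}m\right),$$

$$B_i(c)=\frac13\left(\frac1{2D}+q_{a_i}(c)+\frac{\mathbf 1[c\in\{Y_{j-1}(a_1),\dots,Y_{j-1}(a_{i-1})\}]}m\right).$$

Each $A_i$ and each $B_i$ has total mass at most 1, and so does $\nu$. Gibbs' inequality gives $\mathsf H(Y_j\mid Z)\le\mathbb E\log(1/\nu)$.

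Fix $Y$ and $a\in S$. We average the two contributions of $a$ to $\log(1/\nu)$ over the order, setting aside $\log3$ for each.

*The factor $A_i$.* Suppose some port $a'$ has $Y_j(a')=Y_{j-1}(a)$. Then $a'\in S\setminus\{a\}$, and $a'$ precedes $a$ with probability $1/2$. The contribution is at most

$$\frac12\log m+\frac12\log\frac{1+\kappa}{p_a}.$$

At most $s$ ports $a$ have no such $a'$, because $Y_j$ misses only $s$ colors. Each of them contributes at most $\log D$.

*The factor $B_i$.* Suppose some port $a'$ has $Y_{j-1}(a')=Y_j(a)$. Again $a'\in S\setminus\{a\}$, so the contribution is at most

$$\frac12\log m+\frac12\log\frac1{q_a(Y_j(a))}.$$

At most $s$ ports have no such $a'$, and each contributes at most $\log(2D)$.

Summing, and using Jensen's inequality for $\log(1+\kappa)$, we obtain

$$\begin{aligned}\mathsf H(Y_j\mid Z)\le{}&\frac12\,\mathbb E\sum_{a\in S}\log\frac1{p_aq_a(Y_j(a))}\\&+\Big(1+\frac{3m}2\Big)\log(m+1)+2m\log3+2s\log(2D).\end{aligned}$$

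For $a\in S$, the product $p_aq_a(Y_j(a))$ is the conditional probability of the observed value of $Y_j(a)$ given $Z_a$. Hence the first term is at most $\frac12\sum_a\mathsf H(Y_j(a)\mid Z_a)$. Since $m\ge2$ and $s\log(2D)\le2m$, the other terms sum to at most $12m\log m$. This proves (4). □

*Proof of Theorem 3:* By Theorem 1(b) we may assume $D\ge64$. Put

$$J=\left\lfloor\frac{D\log D}{50\,m\log m}\right\rfloor.$$

Note that $m\le D^2$ and $\log m\le2\log(s\log D)$. If $J=0$, then $D<100m$, so $\log D=O(\log(s\log D))$ and Theorem 1(b) again suffices. Assume $J\ge1$.

*The instance.* Take $n$ senders and $n$ receivers, where $n$ is a large multiple of $D!$. Assign a permutation $\pi_v$ of $[D]$ to each vertex $v$, using every permutation equally often on each side. Give port $a$ of $v$ the *class* $(a,\pi_v(a))$. Each class has $n/D$ ports on each side. Join them by a uniformly random bijection, independently for each class.

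An edge of class $(a,b)$ gets color $a$ in $\alpha$ and color $b$ in $\beta$. This is a $(D,s)$-instance with a $D$-regular flow graph.

A *labeling* gives each vertex $v$ a history of length $J$ ending in $\pi_v$. It is *consistent* if joined ports have equal itineraries. By Property 1, a congestion-free plan with at most $Jw$ transitions, padded with idle ones, yields a consistent labeling. We show that the expected number of consistent labelings tends to zero as $n\to\infty$ with $D$ and $s$ fixed.

We use the standard estimate that the number of length-$r$ sequences with a given empirical distribution $\mu$ on an alphabet $\mathcal A$ lies between $(r+1)^{-|\mathcal A|}2^{r\mathsf H(\mu)}$ and $2^{r\mathsf H(\mu)}$.

*Counting labelings.* For a labeling, let $Y$ and $Y'$ be the histories of a uniformly random sender and receiver. There are $n^{O(1)}$ possible pairs of distributions. Fix one. Both $Y_J$ and $Y_J'$ are uniform permutations, and they are prescribed at every vertex. Applying the estimate to the vertices with each value of $\pi_v$, the number of labelings with these distributions is at most

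$$2^{\,n(\mathsf H(Y)+\mathsf H(Y')-2\log D!)}.$$

*Probability of consistency.* Such a labeling can be consistent only if $Y(a)$ and $Y'(a)$ have the same distribution for every $a$. In that case, the bijection of class $(a,b)$ preserves itineraries with probability at most

$$n^{O(1)}\,2^{-(n/D)\,\mathsf H(Y(a)\mid Y_J(a)=b)}.$$

Each $Y_J(a)$ is uniform on $[D]$, so the product over all classes is at most

$$n^{O(1)}\,2^{-n\left(\sum_a\mathsf H(Y(a))-D\log D\right)}.$$

*The expectation.* Apply Lemma 7 to $Y$ and to $Y'$. The expected number of consistent labelings is at most $n^{O(1)}2^{n\gamma}$, where

$$\gamma=24Jm\log m+D\log D-2\log D!\ \le\ \frac{24}{50}D\log D-D\log D+3D\ <\ 0.$$

Here we used $D!\ge(D/e)^D$ and $\log D\ge6$.

For large $n$, some instance therefore has no consistent labeling. Every congestion-free plan for it has more than

$$Jw\ \ge\ \frac{D\log D}{100\,s\log m}\ \ge\ \frac{D\log D}{200\,s\log(s\log D)}$$

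transitions. □
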